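\documentclass{elsart}
\usepackage{amssymb,amsmath}
\newcommand{\dee}{\,\mbox{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TP}{\mathrm{TP}}
\begin{document}

\begin{frontmatter}
\title{Totally Positive Copulas from Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Baker showed that the order-statistic copula of order $n$ is likelihood ratio dependent (LRD), and asserted the same of mixtures over $n$. The assertion fails in general. Here the LRD mixtures are determined exactly: if $G$ is the probability generating function of the order, the condition is that $-(z(1-z)G'')'/G'$ be nondecreasing. The criterion is extended to total positivity of each order $r$ ($\TP_r$), and the $\TP_\infty$ mixtures are identified as the closure of a family with free positive parameters. Weights satisfying $n(n+1)w_{n+1}\le w_n$ always give a $\TP_\infty$ copula, and the constant in this test is sharp. The Bessel function copula is $\TP_3$ for every $\theta$, is $\TP_4$ exactly when $\theta\le 20+8\sqrt{10}$, and is $\TP_\infty$ when $\theta\le1$.
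\end{abstract}
\end{frontmatter}

\section{Introduction}

Mixing is a convenient way of building new copulas from old ones, since it leaves the marginals unchanged. It need not preserve the stronger forms of positive dependence, which are not linear in the density. This paper finds when it does so for Baker's copulas \cite{b08,b14}.

We begin by recalling the construction. Sort two independent uniform samples of size $n$, and take from both the observation of the same, uniformly chosen, rank. This gives the `copula of order $n$', with density
\[c_n(u,v)=n\sum_{k=0}^{n-1}B_{k,n-1}(u)B_{k,n-1}(v),\qquad B_{k,m}(u)=\binom mk u^k(1-u)^{m-k}.\]
If the order is a random variable $N$ with $\Pr(N=n)=w_n$, the density is
\begin{equation}c(u,v)=\sum_{n\ge1}w_nc_n(u,v).\label{mix}\end{equation}
A density is $\TP_r$ if $\det[c(u_i,v_j)]_{i,j=1}^s\ge0$ whenever $s\le r$, $u_1<\dots<u_s$ and $v_1<\dots<v_s$ in $(0,1)$. It is $\TP_\infty$ if this holds for every $r$. LRD means $\TP_2$. The series (\ref{mix}) can diverge on the diagonal, so we use only minors with all $u_i\ne v_j$. This makes no difference when $\E N<\infty$, as $c$ is then continuous on $[0,1]^2$.

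Baker \cite{b14} and Dou, Kuriki and Lin \cite{dkl} proved that $c_n$ is LRD. Dou, Kuriki, Lin and Richards \cite{dklr} proved that it is $\TP_\infty$, and this is the strongest earlier result that we know. The principal conclusion of \cite{b14} is that the mixtures are LRD too, and with them the `Bessel function copula'. The step to mixtures is not valid. For $c=(c_1+c_3)/2$,
\[c(0,\tfrac34)\,c(\tfrac14,1)=\tfrac{361}{1024}<\tfrac{418}{1024}=c(0,1)\,c(\tfrac14,\tfrac34).\]

We shall need some notation and standard facts. Put
\[\psi(z)=c(z,1)=\sum_{n\ge1}nw_nz^{n-1},\qquad Af=-(z(1-z)f')',\qquad x_k=k(k+1).\]
Thus $\psi$ is the derivative of the generating function of $N$, and
\begin{equation}Az^m=x_mz^m-m^2z^{m-1}.\label{mono}\end{equation}
Let $P_k$ be the Legendre polynomials on $[0,1]$, so that $P_k(1)=1$ and $AP_k=x_kP_k$. The density $c_n$ is the Bernstein--Durrmeyer kernel, and (Derriennic \cite{der})
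\begin{equation}c_n(u,v)=\sum_{k=0}^{n-1}(2k+1)\lambda_{k,n}P_k(u)P_k(v),\qquad \lambda_{k,n}=\prod_{i=1}^k\frac{n-i}{n+i}.\label{leg}\end{equation}
Note that $\lambda_{k,n}=0$ for $k\ge n$. A finite mixture has the same expansion, with $\lambda_k=\sum_nw_n\lambda_{k,n}$ in place of $\lambda_{k,n}$.

For complex $u,v$,
\[|c_n(u,v)|\le n\{|uv|^{1/2}+|(1-u)(1-v)|^{1/2}\}^{2n-2},\]
and the quantity in braces is less than 1 at off-diagonal points of $[0,1]^2$. Near each such point $c$ is therefore analytic, and satisfies $A_uc=A_vc$ by (\ref{leg}). The bound also shows that $c(u,v)$ is continuous in the weights at these points. Hence \emph{$\TP_r$ is preserved when the weights converge to a probability distribution}.

We write $\Delta(z)=\prod_{i<j}(z_j-z_i)$. We make free use of the Cauchy--Binet formula and of its integral form, the basic composition formula (Karlin \cite{kar}), and of the fact that $z^m$ is a $\TP_\infty$ kernel in $(z,m)$ for $z>0$.

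Section 2 gives the criterion for total positivity, first in terms of $\psi$ and then through a recursion on the weights. Section 3 constructs all the $\TP_\infty$ mixtures, proves the sharp ratio test, and treats the Bessel function copula.

\section{Properties of the mixture copulas}
\subsection{Dependence Orderings}

Total positivity of a mixture is decided on one edge of the unit square. Define
\[D_s(z_1,\dots,z_s)=\det[(A^{j-1}\psi)(z_i)]_{i,j=1}^s,\qquad V=A\psi/\psi.\]

\medskip\noindent\textbf{Theorem 1.} {\itshape
(a) For arbitrary weights, $c$ is LRD if and only if $V$ is nondecreasing on $(0,1)$. If $V$ is nondecreasing and not constant, the LRD inequalities are strict.

(b) If $c$ is $\TP_r$, then
\begin{equation}D_s(z)\ge0\quad\text{for all }s\le r\text{ and }0<z_1<\dots<z_s<1.\label{crit}\end{equation}
Conversely, if (\ref{crit}) holds and $\E N^{2r-2}<\infty$, then $c$ is $\TP_r$.}
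\medskip

The proof writes each minor as an average over a compact group. This approach to total positivity is that of Gross and Richards \cite{gr}. F\"orster, Kieburg and K\"osters \cite[Theorem 2.9]{fkk} give an analogue of (b) for translation kernels on the line.

First we provide for passing from general to finite mixtures.

\medskip\noindent\textbf{Lemma 1.} {\itshape
For $K\ge1$ let $c^{[K]}(u,v)=\int_0^1c_K(u,y)c(y,v)\dee y$. This is a mixture of orders at most $K$, with $\lambda_k$ replaced by $\lambda_k\lambda_{k,K}$. Its weights tend to those of $c$ as $K\to\infty$. The density $c$ is $\TP_r$ if and only if every $c^{[K]}$ is.}

\medskip\noindent\emph{Proof.} By (\ref{leg}), $c_n^{[K]}$ has coefficients $\lambda_{k,n}\lambda_{k,K}$. As (\ref{leg}) is triangular, $c_n^{[K]}$ is a linear combination of $c_1,\dots,c_K$, and the combination can be read off at $v=1$, where $c_l(z,1)=lz^{l-1}$. A beta integral and Vandermonde's convolution give
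\begin{align*}
\int_0^1c_K(z,y)\,ny^{n-1}\dee y&=\frac{n!\,K!}{(K+n-1)!}\sum_iB_{i,K-1}(z)\binom{i+n-1}{n-1}\\
&=\frac{n!\,K!}{(K+n-1)!}\sum_m\binom{n-1}m\binom{K-1}mz^m.
\end{align*}
We recover the composition rule for Durrmeyer kernels,
\[c_n^{[K]}=\binom{K+n-1}n^{-1}\sum_l\binom Kl\binom{n-1}{l-1}c_l.\]
The coefficients are probabilities, and that of $c_n$ tends to 1 as $K\to\infty$. Averaging over $n$ gives the assertions about the weights. If $c$ is $\TP_r$, so is $c^{[K]}$, by the composition formula and the total positivity of $c_K$. The converse follows on letting $K\to\infty$. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem 1.} We have $A(v-1)^j=x_j(v-1)^j+j^2(v-1)^{j-1}$. So for $f$ analytic near 1, $(A^jf)(1)$ equals $j!f^{(j)}(1)$ plus a fixed linear combination of lower derivatives at 1. With $\kappa_s=\prod_{j=0}^{s-1}j!^{-2}$, it follows that
\begin{equation}\lim_{v\to(1,\dots,1)}\frac{\det[f_i(v_j)]}{\Delta(v)}=\kappa_s\det[(A^{j-1}f_i)(1)].\label{conf}\end{equation}
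Take $f_i=c(z_i,\cdot)$. Since $A_uc=A_vc$, we have $(A^jf_i)(1)=(A^j\psi)(z_i)$, and the right side is $\kappa_sD_s(z)$. Thus $\TP_r$ implies (\ref{crit}).

For the converse, let $k=(k_1,\dots,k_s)$ with $0\le k_1<\dots<k_s$, write $\Delta(x_k)=\Delta(x_{k_1},\dots,x_{k_s})$, and set
\[\phi_k(z)=\frac{\det[P_{k_j}(z_i)]}{\kappa_s\Delta(x_k)\Delta(z)}.\]
This is a symmetric polynomial, and $\phi_k(1,\dots,1)=1$ by (\ref{conf}). We use the Berezin--Karpelevich formula \cite{bk} in its compact form (see Camporesi \cite{cam}, and also Remling and R\"osler \cite{rr}). For $g$ in the unitary group $U(2s)$, let $z(g)\in[0,1]^s$ list the squared singular values of its upper left $s\times s$ block. The formula states that the functions $g\mapsto\phi_k(z(g))$ are the zonal spherical functions of $U(2s)$ relative to $H=U(s)\times U(s)$. In particular,
\[\phi_k(z(g))\,\phi_k(z(g'))=\int_H\phi_k(z(ghg'))\dee h,\]
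where $\dee h$ is Haar probability measure. Every point of $[0,1]^s$ is of the form $z(g)$. So for $u,v\in[0,1]^s$ there is a random vector $Z\in[0,1]^s$, whose law does not depend on $k$, such that $\phi_k(u)\phi_k(v)=\E\phi_k(Z)$.

Suppose first that the mixture is finite, and put $\Lambda_k=\Delta(x_k)^2\prod_i(2k_i+1)\lambda_{k_i}$. Since $A^j\psi=\sum_l(2l+1)\lambda_lx_l^jP_l$, the Cauchy--Binet formula gives
\[\frac{\det[c(u_i,v_j)]}{\Delta(u)\Delta(v)}=\kappa_s^2\sum_k\Lambda_k\phi_k(u)\phi_k(v),\qquad \frac{D_s(z)}{\Delta(z)}=\kappa_s\sum_k\Lambda_k\phi_k(z).\]
Hence
\begin{equation}\det[c(u_i,v_j)]=\kappa_s\Delta(u)\Delta(v)\,\E\{(D_s/\Delta)(Z)\}.\label{avg}\end{equation}
Under (\ref{crit}) the symmetric polynomial $D_s/\Delta$ is nonnegative on $[0,1]^s$, so $c$ is $\TP_r$.

Next suppose that $\E N^{2r-2}<\infty$. By (\ref{mono}),
\begin{equation}A(nz^{n-1})=n(n-1)\{nz^{n-1}-(n-1)z^{n-2}\},\label{death}\end{equation}
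so $A^j(nz^{n-1})$ has norm at most $(2n^2)^j$ in $L^1(0,1)$. The series $A^j\psi=\sum_nw_nA^j(nz^{n-1})$ therefore converges in $L^1$ for $j<r$. By (\ref{leg}), integration against $c_K$ commutes with $A$ on polynomials. So $\psi^{[K]}=c^{[K]}(\cdot,1)$ satisfies
\[A^j\psi^{[K]}(z)=\int_0^1c_K(z,y)A^j\psi(y)\dee y\qquad(j<r).\]
By the composition formula, $c^{[K]}$ inherits (\ref{crit}). It is then $\TP_r$ by the finite case, and Lemma 1 completes the proof of (b).

When $r=2$, condition (\ref{crit}) says that $V$ is nondecreasing. To obtain (a) we must remove the moment assumption. For $0<\rho<1$, the weights proportional to $\rho^nw_n$ have all moments finite, and their edge function is proportional to $\psi(\rho z)$. By (\ref{mono}), their function $V$ is
\[V_\rho(z)=\rho V(\rho z)+(1-\rho)W(\rho z),\qquad W(y)=\frac{\sum_nx_{n-1}\,nw_ny^{n-1}}{\sum_nnw_ny^{n-1}}.\]
The mean of a nondecreasing sequence under a power series distribution is nondecreasing in the parameter, so $W$ is nondecreasing. If $V$ is nondecreasing then so is $V_\rho$, and the modified mixture is LRD by (b). Now let $\rho\to1$.

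Finally, suppose that $c$ is LRD and that one $2\times2$ minor vanishes. The logarithm of the cross-ratio of $c$ over a rectangle is nonnegative, and is additive under subdivision by a grid whose vertices avoid the diagonal. So $cc_{uv}-c_uc_v=0$ on an open set off the diagonal. By symmetry and analyticity this holds throughout $0\le u<v\le1$. At $v=1$ it reads $\psi^2V'=0$, so $V$ is constant. \hfill$\square$
\medskip

If $r\ge3$ and the moment in (b) is infinite, Lemma 1 still gives an exact test: apply (\ref{crit}) to each $c^{[K]}$.

\subsection{Baker's mixtures}

Theorem 1(a) settles LRD for each of the four specific mixing distributions in \cite{b14}.

For the `mixture copula of order $n$', with density $(1-\alpha)c_1+\alpha c_n$, equation (\ref{death}) gives
\[V(z)=\frac{\alpha n(n-1)z^{n-2}(nz-n+1)}{1-\alpha+\alpha nz^{n-1}}.\]
If $n\ge3$ and $0<\alpha<1$, then $V(0)=0$ and $V(z)<0$ for small $z>0$. \emph{Such a mixture is never LRD.} For $n=2$, $V$ is nondecreasing and the mixture is LRD.

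When all the weights are positive, (\ref{death}) shows that $V(z)$ is the mean of
\[\eta_n=n(n-1)-n(n+1)w_{n+1}/w_n\]
under probabilities proportional to $nw_nz^{n-1}$. So LRD holds if $\eta_n$ is nondecreasing. It fails if $\eta_2<\eta_1$, because then $V'(0)<0$. The two Bessel distributions, $w_n\propto\theta^n/\{(n-1)!\,n!\}$ and $w_n\propto\theta^n/(n-1)!^2$, have $\eta_n=n(n-1)-\theta$ and $\eta_n=n(n-1)-\theta(1+1/n)$. Both give LRD copulas for every $\theta>0$. The displaced Poisson distribution $w_n\propto\theta^n/(n-1)!$ has $\eta_{n+1}-\eta_n=2n-\theta$, so \emph{its copula is LRD if and only if $\theta\le2$}.

\subsection{A recursion on the weights}

For higher orders it helps to work with Taylor coefficients. Let
\[b_m=b_m^{(0)}=m!\,(m+1)!\,w_{m+1},\qquad b_m^{(j+1)}=x_mb_m^{(j)}-b_{m+1}^{(j)}\qquad(m\ge0).\]
By (\ref{mono}), $A^j\psi=\sum_mb_m^{(j)}z^m/m!^2$. Define
\[\tau_s(m)=\det[b^{(j)}_{m+i}]_{i,j=0}^{s-1},\qquad\tau_0(m)=1.\]
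Let $M=\sup\{n:w_n>0\}\le\infty$ be the top order, so that $b^{(j)}_m=0$ for $m\ge M$. Call the weights \emph{$r$-regular} if $\tau_s(m)>0$ whenever $s\le r$ and $s+m\le M$, and \emph{regular} if they are $r$-regular for all $r$.

\medskip\noindent\textbf{Lemma 2.} {\itshape
If the weights are $r$-regular and $\E N^{2r-2}<\infty$, then $c$ is $\TP_r$. If $c$ is $\TP_r$, then $\tau_r(0)\ge0$.}

\medskip\noindent\emph{Proof.} Fekete's lemma \cite[Chapter 2]{kar} concerns a matrix with $s$ columns. If all minors of order $s-1$ in the first $s-1$ columns are positive, and all minors of order $s$ on consecutive rows are positive, then all minors of order $s$ are positive. By induction on $s\le r$, it shows that the minor of $[b_m^{(j)}]$ on columns $0,\dots,s-1$ and rows $m_1<\dots<m_s$ is positive if $m_s<M$. Otherwise this minor is zero. The Cauchy--Binet formula now gives (\ref{crit}). The second assertion holds because $D_r(z)/\Delta(z)\to\kappa_r\tau_r(0)$ as $z\to0$. \hfill$\square$
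\medskip

Regularity can be checked without determinants, by a shifted form of Rutishauser's quotient-difference algorithm \cite{rut}. Put $y_{s,m}=\tau_{s+1}(m)/\tau_s(m)$, so that $y_{0,m}=b_m$, and put
\[q_{s,m}=\frac{y_{s,m+1}}{y_{s,m}},\qquad e_{s,m}=\frac{y_{s,m}}{y_{s-1,m+1}}\quad(s\ge1),\qquad e_{0,m}=0.\]
Directly from these definitions,
\begin{equation}q_{s,m}=q_{s-1,m+1}\,e_{s,m+1}/e_{s,m}.\label{qq}\end{equation}

\medskip\noindent\textbf{Lemma 3.} {\itshape
Let the weights be $(s+1)$-regular. For $s+m+2\le M$,
\begin{equation}e_{s+1,m}=e_{s,m+1}+q_{s,m}-q_{s,m+1}+2(m+1).\label{qd}\end{equation}
The weights are $(s+2)$-regular if and only if all these numbers are positive.}

\medskip\noindent\emph{Proof.} Define linear functionals on polynomials by $L_m[x^j]=b_m^{(j)}$. Then
\[L_k[(x-x_m)p]=(x_k-x_m)L_k[p]-L_{k+1}[p].\]
If $\tau_s(m)\ne0$, there is a unique monic polynomial $p_{s,m}$ of degree $s$ annihilated by $L_m,\dots,L_{m+s-1}$, and $L_{m+s}[p_{s,m}]=y_{s,m}$. Whenever the polynomials involved are defined in this way,
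\[p_{s,m}-p_{s,m+1}=e_{s,m}p_{s-1,m+1},\qquad(x-x_m)p_{s,m+1}=p_{s+1,m}-q_{s,m}p_{s,m}.\]
In the first identity, the two sides differ by a polynomial of degree less than $s$ annihilated by $L_{m+1},\dots,L_{m+s}$, which is zero since $\tau_s(m+1)\ne0$. In the second they differ by one of degree at most $s$ annihilated by $L_m,\dots,L_{m+s}$, which is zero since $\tau_{s+1}(m)\ne0$.

Let $\sigma_{s,m}$ be the coefficient of $x^{s-1}$ in $p_{s,m}$, with $\sigma_{0,m}=0$. The identities give
\[\sigma_{s,m}-\sigma_{s,m+1}=e_{s,m},\qquad\sigma_{s+1,m}=\sigma_{s,m+1}+q_{s,m}-x_m.\]
Subtract the last equation at $m+1$ from the same equation at $m$ to get (\ref{qd}). Finally, $e_{s+1,m}$ has the sign of $\tau_{s+2}(m)$. \hfill$\square$
\medskip

We also need $\tau_s(m)$ in terms of the $\lambda_k$, for a finite mixture. Fix $m$, and for $k\ge m$ put $\omega_k=(2k+1)\lambda_k(k+m)!/(k-m)!$. The coefficient of $z^m/m!^2$ in $P_k$ is $(-1)^{k-m}(k+m)!/(k-m)!$, and $x_k-x_l=(k-l)(k+l+1)$. Hence
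\[b^{(j)}_{m+i}=\sum_{k\ge m}(-1)^{k-m-i}\,\omega_k\,x_k^j\prod_{l=m}^{m+i-1}(x_k-x_l),\]
and by the Cauchy--Binet formula
\begin{equation}\tau_s(m)=\sum_{\ell\ge0}(-1)^\ell S_\ell,\qquad S_\ell=\sum_k\Delta(x_k)^2\prod_{i=1}^s\omega_{k_i}.\label{alt}\end{equation}
Here the sum for $S_\ell$ is over $m\le k_1<\dots<k_s$ with $\sum_i(k_i-m-i+1)=\ell$.

\section{Further Bivariate models}
\subsection{The general totally positive mixture}

Choose a finite $M\ge1$ and any positive numbers $\gamma=(\gamma_1,\dots,\gamma_{M-1})$. Consider positive arrays $y_{s,m}$, indexed by $s,m\ge0$ with $s+m\le M-1$, that have $y_{0,0}=1$ and $y_{s,0}=\gamma_s$ for $s\ge1$. On these arrays define
\[F(y)=\sum_{\substack{s\ge0,\ m\ge1\\ s+m\le M-1}}\Big\{\frac{y_{s,m}}{y_{s,m-1}}+\frac{y_{s+1,m-1}}{y_{s,m}}+2m\log y_{s,m}\Big\}.\]

\medskip\noindent\textbf{Theorem 2.} {\itshape
The function $F$ has a unique minimizer $y$. Let $w^\gamma$ be the probability weights with $w^\gamma_{m+1}\propto y_{0,m}/\{m!\,(m+1)!\}$ for $0\le m<M$.

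(a) The map $\gamma\mapsto w^\gamma$ is a bijection from $(0,\infty)^{M-1}$ to the regular weights of top order $M$.

(b) A mixture, finite or infinite, is $\TP_\infty$ if and only if its weights are a limit of weights $w^\gamma$. For a finite mixture, $M$ may be held equal to its top order.}
\medskip

The function $F$ is a form of Givental's potential \cite{giv} with logarithmic terms added. Its use in (a) adapts Rietsch's parametrization of totally positive Toeplitz matrices \cite{rie}; see Lam \cite{lam} for the version with logarithmic terms. The new point is (b), which links this finite-dimensional structure to the copulas.

\medskip\noindent\emph{Proof.} In the free variables $\log y_{s,m}$, $m\ge1$, each term of $F$ is convex. The differences $\log y_{s,m}-\log y_{s,m-1}$ form a coordinate system, so $F$ is strictly convex. Along a ray of direction $\delta$, where $\delta_{s,0}=0$, $F$ grows exponentially unless
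\[\delta_{s+1,m-1}\le\delta_{s,m}\le\delta_{s,m-1}\]
for all indices with $m\ge1$. These inequalities force $0=\delta_{s+m,0}\le\delta_{s,m}\le\delta_{s,0}=0$. So $F\to\infty$ along every ray, and it has exactly one critical point, its minimizer.

Form $q$ and $e$ from the array as in Section 2.3, taking $y_{s,m}=0$ when $s+m=M$. The equation $\partial F/\partial\log y_{s,m+1}=0$ is then precisely (\ref{qd}). By Lemma 3, the array of a regular weight sequence, divided by $b_0$, is a critical point for its own boundary values. So every regular sequence is some $w^\gamma$.

Conversely, form $b$ and $\tau$ from $w^\gamma$. We claim that $\tau_{s+1}(m)/\tau_s(m)=b_0y_{s,m}$ for $s+m\le M-1$. This is true for $s=0$. If it is true up to $s$, the weights are $(s+1)$-regular, and both arrays obey (\ref{qd}), which determines row $s+1$. This proves the claim. So $w^\gamma$ is regular and determines $\gamma$, and (a) follows.

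By Lemma 2 each $w^\gamma$ gives a $\TP_\infty$ copula, and hence so does any limit.

For the converse, let $c$ be a finite $\TP_\infty$ mixture of top order $M$, and let $s+m\le M$. We first show that $\tau_s(m)\ge0$. For an integer $t\ge m$, apply the integral operator with kernel $c$ to the functions
\[1,\ v,\ \dots,\ v^{m-1},\ v^t,\ \dots,\ v^{t+s-1}.\]
By the composition formula the images have nonnegative determinant at increasing points, so their Wronskian at 0 is nonnegative. For $i<m$, the image of $v^i$ is a polynomial of degree $i$ with leading coefficient $\lambda_i>0$. The Wronskian is therefore block triangular. With $g_i(v)=\partial_u^{m+i}c(0,v)$, we get
\[0\le\det\Big[\int_0^1g_i(v)v^{t+j}\dee v\Big]_{i,j=0}^{s-1}=\frac1{s!}\int_{[0,1]^s}\frac{\det[g_i(v_l)]}{\Delta(v)}\,\Delta(v)^2\prod_lv_l^t\dee v.\]
As $t\to\infty$, the measure $\Delta(v)^2\prod_lv_l^t\dee v$, once normalized, concentrates at $(1,\dots,1)$. So (\ref{conf}) gives $\det[(A^jg_i)(1)]\ge0$. Since
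\[(A^jg_i)(1)=(A^j\psi)^{(m+i)}(0)=b^{(j)}_{m+i}/(m+i)!,\]
we have $\tau_s(m)\ge0$.

For $K\ge M$ the mixture $c^{[K]}$ is also $\TP_\infty$ with top order $M$, so its $\tau_s(m)$ is nonnegative too. By (\ref{alt}), (\ref{leg}) and Lemma 1, that quantity is a rational function of $K$. It is not identically zero, because at $K=s+m$ only $S_0$ survives in (\ref{alt}), and $S_0>0$. It is thus positive for all large $K$. There are finitely many pairs $(s,m)$, so $c^{[K]}$ has regular weights for large $K$, and these converge to the weights of $c$.

If $c$ is an infinite $\TP_\infty$ mixture, Lemma 1 approximates it by finite $\TP_\infty$ mixtures, to which the above applies. \hfill$\square$

\subsection{Rapidly decreasing weights}

The next condition can be checked by inspection.

\medskip\noindent\textbf{Theorem 3.} {\itshape
If $n(n+1)w_{n+1}\le w_n$ for all $n\ge1$, then $c$ is $\TP_\infty$. For every $\theta>1$ there is a mixture with $n(n+1)w_{n+1}\le\theta w_n$ for all $n$ that is not $\TP_\infty$.}

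\medskip\noindent\emph{Proof.} Truncating and renormalizing the weights preserves the hypothesis, so we may take the mixture to be finite. The hypothesis says that $b_{m+1}\le b_m$. From (\ref{leg}),
\begin{equation}\lambda_k=\sum_{i\ge0}\frac{b_{k+i}}{i!\,(2k+i+1)!},\label{lam}\end{equation}
and so $\lambda_{k+1}\le\lambda_k/\{(2k+2)(2k+3)\}$. Fix $s\ge1$ and $m$ with $s+m\le M$. We show that the $S_\ell$ in (\ref{alt}) are nonincreasing.

Write $k_i=m+j_i$. The numbers $j_i-i+1$ are the parts of a partition $\mu$ of $\ell$. Let $f_\mu$ be the number of standard Young tableaux of shape $\mu$. Frobenius' formula is $f_\mu/\ell!=\Delta(j)/\prod_ij_i!$. Hence
\[S_\ell=\sum_{|\mu|=\ell}\Big(\frac{f_\mu}{\ell!}\Big)^2R_\mu,\qquad R_\mu=\prod_ij_i!^2\,\omega_{m+j_i}\prod_{i<l}(j_i+j_l+2m+1)^2,\]
where we set $R_\mu=0$ if $\mu$ has more than $s$ rows.

Write $\mu\nearrow\nu$ if $\nu$ is $\mu$ with one box added, and let $d$ be the content (column minus row) of that box. For $|\mu|=\ell$,
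\begin{equation}\sum_{\nu:\,\mu\nearrow\nu}f_\nu=(\ell+1)f_\mu,\qquad\sum_{\nu:\,\mu\nearrow\nu}d^2f_\nu=\ell(\ell+1)f_\mu.\label{ker}\end{equation}
These identities say that Kerov's transition measure has mass 1 and second moment $\ell$; see \cite{ker,io}. We also have the branching rule $f_\nu=\sum_{\mu:\,\mu\nearrow\nu}f_\mu$.

If $\nu$ has at most $s$ rows, adding the box replaces one entry $j=j_i$ by $j+1$, and $d=j-s+1$. Put $a=2j+2m+1\ge1$. The bound on $\lambda_{k+1}$ gives
\[\omega_{m+j+1}\le\frac{j+2m+1}{(j+1)\,a(a+1)}\,\omega_{m+j}.\]
The other $j_l$ are $s-1$ distinct nonnegative integers, so
\[\prod_{l\ne i}\frac{j+j_l+2m+2}{j+j_l+2m+1}\le\prod_{t=0}^{s-2}\frac{j+t+2m+2}{j+t+2m+1}=\frac{a-d}{j+2m+1}.\]
Also $(a-d)^2\le(a^2+1)(1+d^2)\le a(a+1)(1+d^2)$. Therefore
\begin{equation}R_\nu\le\frac{j+1}{j+2m+1}\,\frac{(a-d)^2}{a(a+1)}\,R_\mu\le(1+d^2)R_\mu.\label{box}\end{equation}
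The outer inequality is trivial if $\nu$ has more than $s$ rows. By the branching rule, (\ref{box}) and (\ref{ker}),
\[S_{\ell+1}=\sum_{|\mu|=\ell}\ \sum_{\nu:\,\mu\nearrow\nu}\frac{f_\mu f_\nu R_\nu}{(\ell+1)!^2}\le\sum_{|\mu|=\ell}\frac{(\ell+1)^2f_\mu^2R_\mu}{(\ell+1)!^2}=S_\ell.\]
When $\ell=0$ we have $d=0$ and $S_0>0$, and the first inequality of (\ref{box}) gives $S_1<S_0$. So $\tau_s(m)\ge S_0-S_1>0$. The weights are regular, and $c$ is $\TP_\infty$ by Lemma 2.

Now let $\theta>1$, and choose $s$ with $\theta(s-1)>s$. For $0<\varepsilon<1$ take, up to normalization, $b_m=\varepsilon^m$ for $m<s$, $b_s=\theta\varepsilon^{s-1}$, and $b_m=0$ for $m>s$. Then $b_{m+1}\le\theta b_m$ for all $m$. In (\ref{alt}) with $m=0$, each $S_\ell$ with $\ell\le s$ has a single nonzero term, in which $k$ omits $s-\ell$ from $\{0,\dots,s\}$, and the later $S_\ell$ vanish. By (\ref{lam}), $S_\ell/S_0=O(\varepsilon)$ for $\ell\ge2$, and $\lambda_s/\lambda_{s-1}=\theta/\{(2s+1)(2s+\theta)\}$. Since $\prod_{l=0}^{s-2}(x_s-x_l)/(x_{s-1}-x_l)=2s-1$,
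\[\frac{S_1}{S_0}=\frac{(2s+1)\lambda_s}{(2s-1)\lambda_{s-1}}\,(2s-1)^2=\frac{\theta(2s-1)}{2s+\theta}>1.\]
So $\tau_s(0)<0$ for small $\varepsilon$, and by Lemma 2 the mixture is not $\TP_s$. \hfill$\square$

\subsection{The Bessel Function Copula}

The weights $w_n\propto\theta^n/\{(n-1)!\,n!\}$, $\theta>0$, give Baker's density \cite{b14}
\begin{equation}c(u,v)=\frac{\sqrt\theta}{I_1(2\sqrt\theta)}\,I_0\big(2\sqrt{\theta uv}\big)\,I_0\big(2\sqrt{\theta(1-u)(1-v)}\big).\label{bes}\end{equation}

\medskip\noindent\textbf{Theorem 4.} {\itshape
The density (\ref{bes}) is $\TP_3$ for every $\theta>0$. It is $\TP_4$ if and only if $\theta\le20+8\sqrt{10}\approx45.3$. It is $\TP_\infty$ if $\theta\le1$.}

\medskip\noindent\emph{Proof.} The last assertion is a case of Theorem 3. For the others, note that $N$ has all moments finite and that $b_m\propto\theta^m$. Write $k=m+2$ and $a_k=2k(k-1)(2k-1)$, so that $a_{k+1}-a_k=12k^2$. Starting from $q_{0,m}=\theta$, equations (\ref{qd}) and (\ref{qq}) give in turn
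\begin{align*}
e_{1,m}&=2(k-1),&q_{1,m}&=\frac{\theta k}{k-1},\\
e_{2,m}&=\frac{a_k+\theta}{k(k-1)},&q_{2,m}&=\frac{\theta(k-1)}k\Big(1+\frac{12k^2}{a_k+\theta}\Big).
\end{align*}
As $e_{1,m}$ and $e_{2,m}$ are positive, the weights are 3-regular, and $c$ is $\TP_3$. One more use of (\ref{qd}) gives
\begin{align*}
e_{3,m}&=6k\Big\{1+\frac{2(k-1)\theta}{a_k+\theta}-\frac{2(k+1)\theta}{a_{k+1}+\theta}\Big\}\\
&=6k\,\frac{4k^2(k^2-1)(4k^2-1)+4k(4k^2-1)\theta-3\theta^2}{(a_k+\theta)(a_{k+1}+\theta)}.
\end{align*}
The numerator of the last fraction increases with $k\ge2$. At $k=2$ it is $3(240+40\theta-\theta^2)$, whose positive root is $20+8\sqrt{10}$. Below this root the weights are 4-regular and $c$ is $\TP_4$. At the root $c$ is $\TP_4$ by continuity. Above it $\tau_4(0)<0$, and $c$ is not $\TP_4$ by Lemma 2. \hfill$\square$
\medskip

Thus the copula fitted to the athletes' data in \cite{b14}, with $\hat\theta=23.7$, is $\TP_4$. The copulas plotted there, with $\theta=250$ and $\theta=5000$, are $\TP_3$ but not $\TP_4$. The other bivariate mixture fitted to those data, of orders 1 and 10, is not even LRD.

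\section{Conclusions}

Total positivity of order-statistic copulas had been established for a fixed order. For a random order it depends on the mixing distribution, and Theorem 1 says exactly how. LRD reduces to the monotonicity of one function of one variable, with no assumption on the weights. Theorem 2 describes all the $\TP_\infty$ mixtures, and Theorem 3 gives a simple sufficient condition with the best constant.

One question about the Bessel function copula is left open. Its exact order of total positivity is infinite for $\theta\le1$, and is three for $\theta>20+8\sqrt{10}$. In between, we have shown only that the order is at least four. The constant in Theorem 3 is sharp over all mixtures, but it need not be sharp for this family.

\begin{thebibliography}{99}
\bibitem{b08} R. Baker, An order-statistics-based method for constructing multivariate distributions with fixed marginals, J. Multivariate Anal. 99 (2008) 2312--2327.
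\bibitem{b14} R. Baker, Copulas from order statistics, arXiv:1412.0948 (2014).
\bibitem{bk} F. A. Berezin and F. I. Karpelevich, Zonal spherical functions and Laplace operators on some symmetric spaces, Dokl. Akad. Nauk SSSR 118 (1958) 9--12.
\bibitem{cam} R. Camporesi, The spherical Paley--Wiener theorem on the complex Grassmann manifolds $SU(p+q)/S(U_p\times U_q)$, Proc. Amer. Math. Soc. 134 (2006) 2649--2659.
\bibitem{der} M. M. Derriennic, Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es, J. Approx. Theory 31 (1981) 325--343.
\bibitem{dkl} X. Dou, S. Kuriki and G. D. Lin, Dependence structures and asymptotic properties of Baker's distributions with fixed marginals, J. Statist. Plann. Inference 143 (2013) 1343--1354.
\bibitem{dklr} X. Dou, S. Kuriki, G. D. Lin and D. Richards, Dependence properties of B-spline copulas, Sankhy\=a A 83 (2021); arXiv:1902.04749.
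\bibitem{fkk} Y.-P. F\"orster, M. Kieburg and H. K\"osters, Polynomial ensembles and P\'olya frequency functions, J. Theoret. Probab. 34 (2021); arXiv:1710.08794.
\bibitem{giv} A. Givental, Stationary phase integrals, quantum Toda lattices, flag manifolds and the mirror conjecture, Amer. Math. Soc. Transl. Ser. 2, 180 (1997) 103--115.
\bibitem{gr} K. I. Gross and D. St. P. Richards, Total positivity, spherical series, and hypergeometric functions of matrix argument, J. Approx. Theory 59 (1989) 224--246.
\bibitem{io} V. Ivanov and G. Olshanski, Kerov's central limit theorem for the Plancherel measure on Young diagrams, in Symmetric Functions 2001: Surveys of Developments and Perspectives, Kluwer, 2002, 93--151.
\bibitem{kar} S. Karlin, Total Positivity, Vol. I, Stanford University Press, 1968.
\bibitem{ker} S. V. Kerov, Transition probabilities for continual Young diagrams and the Markov moment problem, Funct. Anal. Appl. 27 (1993) 104--117.
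\bibitem{lam} T. Lam, Whittaker functions, geometric crystals, and quantum Schubert calculus, arXiv:1308.5451 (2013).
\bibitem{rr} H. Remling and M. R\"osler, Convolution algebras for Heckman--Opdam polynomials derived from compact Grassmannians, J. Approx. Theory 197 (2015); arXiv:0911.5123.
\bibitem{rie} K. Rietsch, A mirror construction for the totally nonnegative part of the Peterson variety, Nagoya Math. J. 183 (2006) 105--142.
\bibitem{rut} H. Rutishauser, Der Quotienten-Differenzen-Algorithmus, Z. Angew. Math. Phys. 5 (1954) 233--251.
\end{thebibliography}
\end{document}
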